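# Incrementality Bidding with Hidden User States: Learning POMDPs with Few States in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental effect of an ad depends on the user's whole exposure history, through a state that the advertiser cannot see. Learning to bid then means learning a partially observable Markov decision process (POMDP), for which known efficient algorithms need observability or a well-conditioned moment matrix. We remove these conditions. For every time-homogeneous POMDP with $S$ hidden states, $A$ actions, $Y$ observations and horizon $H$, we compute an $\varepsilon$-optimal policy in time $(AYH/\varepsilon)^{O(S)}$, with no optimization oracle. The same method learns every time-homogeneous hidden Markov model in total variation in time $(YH)^{O(S)}\widetilde O(\varepsilon^{-2})$. The exponent is optimal up to a constant factor. If learning parity with noise is hard, every polynomial-time learner needs $H^{\Omega(S)}$ trajectories, although $O(S^2Y\log(SYH))$ suffice with unbounded computation. For bidding, we obtain $\widetilde O(\sqrt T)$ regret in polynomial time for each fixed $S$, provided that the first few auctions are non-degenerate. Our main tool stabilizes the spectral method by solving a convex control problem on the tree of histories.

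## 1 Introduction

An advertiser should pay for the conversions that an ad causes, a quantity called its *incrementality* (Lewis and Wong, 2018). Badanidiyuru, Feng, Li and Xu (2022) showed how to learn it while bidding, even though conversions arrive late and cannot be attributed to a single ad. They obtain regret $\widetilde O(H^2\sqrt T)$ over $T$ users and $H$ auctions per user. In their model, the effect of an ad depends on the past only through the advertiser's last impression, and rivals' ads have no effect. They leave open how to relax both restrictions.

A natural relaxation gives the user a hidden state, such as unaware, interested, saturated or about to buy. Every ad, including a rival's, moves this state, and conversions are emitted from it. Delayed and mixed rewards then arise automatically, and an ad's effect may depend on the entire history.

The obstacle is computation. Even without decisions, this is the problem of learning a hidden Markov model (HMM). Likelihood maximization is hard already for two-state automata over large alphabets (Abe and Warmuth, 1992). Spectral algorithms are fast, but their guarantees involve the inverse of a smallest singular value (Mossel and Roch, 2005; Hsu et al., 2012). Weak or slow effects make that singular value arbitrarily small. We ask whether a bound on the number of hidden states suffices by itself for efficient learning.

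**Our Results and Contributions.** It does, and the right exponent is linear in the number of states. The upper bounds hold for all processes of rank at most $d$, which include all POMDPs with $d$ states.

- **Estimation without conditioning (Theorem 1).** From $\eta$-accurate probabilities for the first $2d-1$ rounds, we compute a model with total variation error $(AYH)^{O(d)}\eta$ over $H$ rounds, under every policy. The running time is $(AYH)^{O(d)}\operatorname{polylog}(1/\eta)$.
- **Polynomial-time reinforcement learning (Theorems 2 and 3).** We find an $\varepsilon$-optimal policy in time $(AYH/\varepsilon)^{O(d)}$, and we derive regret bounds for bidding.
- **A matching lower bound (Theorem 4).** Under the standard noisy-parity assumption, the exponent of $H$ must be linear in $d$, even for HMMs.

To our knowledge, no algorithm for these problems was known to run in time polynomial in $A,Y,H,1/\varepsilon$ for each fixed number of states, even when $A=1$. Searching over parameters takes time exponential in $AY$, and tabulating histories takes time exponential in $H$.

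**Related Work.** Later work on bidding lets values depend on an observed summary of recent wins (Fikioris et al., 2024; Cheng et al., 2025; Heymann and Sakhi, 2026). For POMDPs, Liu et al. (2022) and Chen et al. (2022) use revealing or stability conditions together with likelihood oracles. Golowich et al. (2022) give an oracle-free quasipolynomial algorithm under observability. Kwon et al. (2024) need no separation condition, but their hidden variable is static and they use a likelihood oracle.

Two works are closest in technique. Dann et al. (2021) extrapolate the rewards of one memoryless policy in a rank-$d$ MDP from its first $3d$ rounds, using the Cayley–Hamilton theorem, and then enumerate a policy class. Our Lemma 1 is an analogue for noncommuting matrices, and a quantitative form of the classical equivalence theorem for automata (Paz, 1971). Liu and Moitra (2025), following Kakade et al. (2023), learn low-rank models from conditional queries. They also have to prevent coefficients from growing. Their correction uses long conditional samples, which we do not have.

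We borrow several other ideas: staircase bases (Van Dooren, 1981), invariant norms (see Bochi, 2003), volume-based row selection (Gu and Eisenstat, 1996) and multiplicative approximation of value functions (Lincoln and Rantzer, 2006). Our planner adapts those of Cassandra et al. (1997) and Even-Dar et al. (2005). Our lower bound combines the parity automaton of Kearns et al. (1994) with the slow chain of Dann et al. (2021).

## 2 The Sequential Optimization Problem with a Hidden User State

**User responses.** In each round the user receives one of $A$ actions $a$ and produces one of $Y$ observations $y$. In bidding, $a\in\{0,1\}$ says whether our ad was shown, and $y$ records conversions, clicks and any rival ad that appeared. A *letter* is a pair $z=(a,y)$. There are $Z=AY\ge2$ letters.

For a word $w$, let $g(w)$ be the probability of its observations when its actions are imposed. Thus $g\ge0$, $g(\emptyset)=1$, and $\sum_y g(w(a,y))=g(w)$ for every $a$. We call such a function a *process*, and write $g_u(v)=g(uv)$.

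**Assumption 1 (Finite rank).** The space $\mathcal V=\operatorname{span}\{g_u\}$, with words of all lengths allowed, has dimension at most a known number $d$.

A time-homogeneous POMDP has a kernel $P(s',y\mid s,a)$ on $S$ hidden states. Its $g_u$ is a linear function of the unnormalized state distribution after $u$, so Assumption 1 holds with $d=S$. HMMs are the case $A=1$. Linear predictive state representations (Littman et al., 2001) are also covered. We assume $H\ge2d$, since otherwise there are only $Z^{O(d)}$ histories and they can be tabulated.

**The optimization problem.** In round $h\in[H]$ the learner chooses a bid $b$ from a finite set $\mathcal B$. An action is drawn from $q_h(\cdot\mid b)$, the observation is drawn according to $g$, and the learner earns $r_h(b,z)\in[-1,1]$. A policy chooses bids as a function of the history. Its value $R(\pi)$ is its expected total reward, and $\mathrm{OPT}=\max_\pi R(\pi)$. In an ordinary POMDP, the bids are the actions themselves.

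In an auction, $\mathcal B\subset[0,1]$ and the highest other bid has distribution function $F_h$. It is independent across rounds and users, and affects the user only through $a$. Then
$$q_h(1\mid b)=F_h(b),\qquad r_h(b,(a,y))=\mathrm{val}(y)-\mathrm{pay}_h(b),$$
where $\mathrm{val}(y)\in[0,1]$ is known. The expected payment is $bF_h(b)-\int_0^bF_h$ in a second-price auction and $bF_h(b)$ in a first-price auction.

**Distance between processes.** Given action probabilities $\pi(a\mid w)$, let $\pi(w)$ be their product along $w$. For a function $f$ on words, put $M_wf=f(w\,\cdot)$ and
$$N_t(f)=\max_\pi\sum_{|w|=t}\pi(w)|f(w)|.$$
Then $|f(w)|\le N_{|w|}(f)$, $N_t(g_u)=g(u)$, and
$$N_{t+1}(f)=\max_a\sum_yN_t(M_{(a,y)}f).\tag{1}$$
For two processes, $\frac12N_H(\bar g-g)$ is the largest total variation distance between their trajectories under a common policy.

## 3 Reinforcement Learning with an Unknown User Model

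The learner meets $T$ independent users and does not know $g$. Two difficulties arise.

- **Challenge 1: weak signals matter later.** A direction of $\mathcal V$ that is barely visible in short experiments may have a large effect after $H$ rounds.
- **Challenge 2: estimated dynamics are unstable.** In a direction whose signal is comparable to the noise, an estimated linear update may expand. Errors then grow exponentially with $H$.

**Learner's Observations.** The learner sees all letters. In auctions it does not know $F_h$, but it sees the highest other bid, as in Badanidiyuru et al. (2022). If it uses policy $\pi^t$ for user $t$, its regret is
$$\mathrm{Regret}(T)=T\cdot\mathrm{OPT}-\sum_{t=1}^TR(\pi^t).$$

An *$\eta$-table*, for $\eta\le1$, is a list of numbers $\hat g(w)\in[0,1]$, one for each word of length at most $2d-1$, with $\hat g(\emptyset)=1$ and $|\hat g(w)-g(w)|\le\eta$. After rounding and multiplying $\eta$ by at most four, we may assume that $\eta$ is a power of $1/2$ and that all entries are multiples of $\eta$. Throughout, $\varepsilon\le1$ and $\delta\le1/2$.

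**Proposition 1.** Suppose that in each of $n$ episodes, every action has conditional probability at least $c_0$ in each of the first $2d-1$ rounds. Let $\hat g(w)$ be the product of the empirical conditional frequencies of the observations in $w$, taken uniform where there are no data. With probability at least $1-\delta$, all entries have error at most
$$\eta_n=4d\,c_0^{-2d}\sqrt{2\log(8Z^{2d}/\delta)/n}.$$

Uniform actions give $c_0=1/A$. In auctions, random prices may supply the exploration for free.

**Assumption 2 (Non-degeneracy).** For all $b\in\mathcal B$ and $h\le2d-1$, we have $c_0\le F_h(b)\le1-c_0$.

This is a two-sided version of the condition of Badanidiyuru et al. (2022), imposed on the first few rounds only. We use it only in Theorem 3(a).

## 4 Model Estimation via Stabilized Tracking

We choose short words $u_1,\dots,u_k$, with $k\le d$, and represent $g_w$ by coefficients $c(w)\in\mathbb R^k$ such that $g_w\approx\sum_ic_i(w)g_{u_i}$. A spectral algorithm would update these coefficients by a fixed estimated matrix. We instead treat the next coefficient vector as a free choice and charge for it. Let $U$ be the set of words of length less than $d$. Moving from $c$ to $c'$ on letter $z$ costs
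$$\Delta_z(c,c')=\max_{v\in U}\Big|\sum_ic_i'\,\hat g(u_iv)-\sum_ic_i\,\hat g(u_izv)\Big|+\eta\|c\|_1+\eta\|c'\|_1.$$

We show that any cheap assignment of coefficients to the tree of histories is accurate, and that a cheap assignment exists. The tree is exponentially large, but the cost-to-go at each depth is a norm on $\mathbb R^k$. We need this norm only within a factor $1+1/H$, so a polytope with $H^{O(d)}$ vertices suffices, however small $\eta$ is.

**Algorithm 1 (Stabilized Tracking).** Input: an $\eta$-table, $d$ and $H$.

1. Form the rows $(\hat g(uv))_{v\in U}$ for $u\in U$. Let $k$ be the smaller of $d$ and their rank. Start from $k$ independent rows, and exchange one row whenever this more than doubles their volume. Call the final words $u_1,\dots,u_k$. Let $\kappa(u)\in\mathbb R^k$ be the coefficients of the orthogonal projection of row $u$ onto these rows.
2. Set $W_H=0$. For $h=H-1,\dots,0$, define
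$$\overline W_h(c)=\max_a\sum_y\min_{c'}\big\{\Delta_{(a,y)}(c,c')+W_{h+1}(c')\big\}.$$
Use Lemma 5 to compute a polyhedral norm $W_h$ with $\overline W_h\le W_h\le(1+1/H)\overline W_h$.
3. On a query, compute coefficients along the queried word. Start with $c(\emptyset)=\kappa(\emptyset)$. Let $c(wz)$ minimize $\Delta_z(c(w),\cdot)+W_{|w|+1}(\cdot)$, breaking ties by a fixed rule.
4. Put $\tilde g(w)=\sum_ic_i(w)\hat g(u_i)$. Output the process $\bar g$ whose conditional probability of $y$, given $w$ and $a$, is proportional to $\max\{\tilde g(w(a,y)),0\}$. Use the uniform distribution if all these numbers vanish.

**Theorem 1 (Estimation without conditioning).** Under Assumption 1, given any $\eta$-table, Algorithm 1 deterministically produces a process $\bar g$ on words of length at most $H$ with
$$N_H(\bar g-g)\le(AYH)^{O(d)}\,\eta.$$
Constructing $\bar g$, and evaluating any of its conditional probabilities, takes time $(AYH)^{O(d)}\operatorname{polylog}(1/\eta)$.

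All constants in exponents in this paper are absolute. The proof is in Appendices A and B.

## 5 The Full RL Algorithm and its Regret Analysis

We use $\bar g$ as a simulator for planning. A *plan* $\psi$ from round $h$ consists of a bid $b$ and, for each letter $z$, a plan $\psi_z$ from round $h+1$. Its value is the linear functional
$$\alpha_\psi(f)=\sum_{z=(a,y)}q_h(a\mid b)\big[r_h(b,z)f(z)+\alpha_{\psi_z}(M_zf)\big],\qquad f\in\mathcal V.\tag{2}$$
The empty plan from round $H+1$ has value zero. A *partial plan* covers only some first letters, and its sum runs over those. The *signature* of $\psi$ is $\mathbf s(\psi)=(\alpha_\psi(g_{u_i}))_{i\le k}$.

**Algorithm 2 (Planning from a table).** Input: an $\eta$-table, $(q_h,r_h)_{h\le H}$, $\varepsilon$ and $\delta$.

1. Run Algorithm 1 with horizon $2H$. Set $\xi=\varepsilon/(4dZH^2)$, and let $\Gamma_{H+1}$ contain only the empty plan.
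2. To *prune* a set of partial plans, estimate their signatures by simulating $\bar g$. Express the estimates in a barycentric spanner of these estimates (Appendix E), so that all coordinates lie in $[-2,2]$. Keep one plan from each occupied grid cell of side $\xi$.
3. For $h=H,\dots,1$ and each bid $b$, start from the partial plan that covers no letter. For each letter in turn, extend every surviving partial plan by every member of $\Gamma_{h+1}$, and prune. Let $\Gamma_h$ be the union of the results over $b$.
4. Output the plan in $\Gamma_1$ that maximizes $\langle\hat{\mathbf s}(\psi),\kappa(\emptyset)\rangle$.

**Theorem 2 (Polynomial-time learning).** Let Assumption 1 hold.

(a) With probability at least $1-\delta$, Algorithm 2 returns a policy with
$$R(\pi)\ge\mathrm{OPT}-\varepsilon-(AYH)^{O(d)}\eta.$$
It runs in time $(AYH/\varepsilon)^{O(d)}\operatorname{poly}(|\mathcal B|,\log\frac1{\eta\delta})$.

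(b) Consider any time-homogeneous POMDP with $S$ states. From $(AYH)^{O(S)}\varepsilon^{-2}\log(1/\delta)$ episodes with uniform actions, we can compute both of the following with probability at least $1-\delta$:

- a process $\bar g$ with $N_H(\bar g-g)\le\varepsilon$, in time $(AYH)^{O(S)}\varepsilon^{-2}\operatorname{polylog}\frac1{\varepsilon\delta}$;
- an $\varepsilon$-optimal policy, in time $(AYH/\varepsilon)^{O(S)}\operatorname{polylog}\frac1\delta$.

Running times suppress polynomial factors in the encoding length of $q_h$ and $r_h$.

**Regret Analysis.** The online bidder starts with any policy. After episodes $n=1,2,4,\dots$, it forms the table of Proposition 1 and the empirical distributions $\hat F_h$. It runs Algorithm 2 with $\varepsilon=n^{-1/2}$ and follows the resulting policy for the next $n$ episodes.

**Theorem 3 (Regret of bidding).** Let Assumption 1 hold, with first-price or second-price auctions.

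(a) Under Assumption 2, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le(YH/c_0)^{O(d)}\sqrt{T\log(T/\delta)}.$$

(b) Suppose only that the learner knows a distribution over bids that gives each outcome probability at least $c_0$ in each of the first $2d-1$ rounds. Use it for $\lceil T^{2/3}\rceil$ episodes and then plan once. With probability at least $1-\delta$, the regret is at most $(YH/c_0)^{O(d)}T^{2/3}\sqrt{\log(1/\delta)}$.

Both algorithms run in time $(AYHT)^{O(d)}\operatorname{poly}(|\mathcal B|,\log\frac1\delta)$.

Appendix C proves Proposition 1 and Theorems 2 and 3.

**Optimality of the exponent.** The *learning parity with noise* (LPN) assumption (Blum et al., 1993) concerns samples $(x,\langle\sigma,x\rangle+e)$. Here the secret $\sigma$ and each $x$ are uniform in $\mathbb F_2^n$, and $e$ is Bernoulli$(1/4)$. The assumption says that no randomized polynomial-time algorithm distinguishes such samples from uniform ones with constant advantage.

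**Theorem 4.** Assume LPN. Fix an odd $S\ge7$ and an integer $\beta\ge0$. No algorithm running in time $\operatorname{poly}(Y,H)$ does the following for every time-homogeneous HMM with $S$ states: from at most $Y^\beta H^{(S-5)/2}$ trajectories of length $H$, output with probability at least $2/3$ a polynomial-time computable $\bar g$ with $N_H(\bar g-g)\le1/20$.

The proof is in Appendix D. The theorem rules out running time $Y^{f(S)}H^{o(S)}$ for every function $f$.

This barrier is purely computational. Rounding parameters gives a constant-accuracy cover of these HMMs of size $(SYH)^{O(S^2Y)}$. Minimum-distance estimation therefore needs only $O(S^2Y\log(SYH))$ trajectories (Devroye and Lugosi, 2001).

**Remark.** The other two bases also appear necessary. Combination locks require $A^{\Omega(S)}$ episodes unconditionally (Krishnamurthy et al., 2016). Noisy $m$-XOR on $n$ variables is an HMM with $O(m)$ states and $n+O(1)$ symbols, and efficient algorithms are conjectured to need $n^{\Omega(m)}$ samples for it (see Feldman et al., 2015).

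## 6 Discussions and Future Work

For a fixed number of user states, an advertiser can efficiently learn to bid when an ad's effect depends on the full history and on rivals' ads. It suffices to randomize the first $2d-1$ rounds for each user.

Our model does not contain that of Badanidiyuru et al. (2022), whose parameters may change with the round. Some homogeneity is needed here, since round-dependent HMMs with a constant number of states already encode noisy parity (Mossel and Roch, 2005). Our output $\bar g$ need not have $S$ states, and we have not optimized the constant in the exponent. Theorem 4 uses a growing alphabet, so it leaves open whether HMMs can be learned in time $f(S,Y)\operatorname{poly}(H,1/\varepsilon)$.

# Appendix

## A Short Words Control Long Words

Put $\Lambda=d\,(3+6Yd^{3/2}H)^d$. Since $d\le H$ and $Z\ge2$, both $\Lambda$ and $|U|$ are $(ZH)^{O(d)}$.

**Lemma 1.** Under Assumption 1, the following hold.

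(a) For all $f\in\mathcal V$ and $t\le H$, we have $N_t(f)\le\Lambda\max_{v\in U}|f(v)|$.

(b) There are vectors $\gamma(w)\in\mathbb R^U$ with $g_w=\sum_u\gamma_u(w)g_u$, where $\gamma(\emptyset)$ is the unit vector at $\emptyset$, such that $\mu(w)=\|\gamma(w)\|_1$ satisfies $N_t(\mu)\le\Lambda$ for all $t\le H$.

*Proof.* Every $f\in\mathcal V$ satisfies $\sum_yf(w(a,y))=f(w)$, so $N_t(f)$ is nondecreasing in $t$. It is bounded because $N_t(g_u)\le1$. Hence $N=\lim_tN_t$ is a norm on $\mathcal V$, and (1) gives
$$\sum_yN(M_{(a,y)}f)\le N(f)\quad\text{for every }a.\tag{3}$$
By John's theorem, $\mathcal V$ has an inner product with $\|f\|_2\le N(f)\le\sqrt d\|f\|_2$. Each $M_z$ then has Euclidean operator norm at most $\sqrt d$.

*Step 1: a growth bound.* Let $(e_i)$ be an orthonormal basis, let $\omega_i>0$, and use the coordinates $x_i(f)=\omega_i\langle e_i,f\rangle$. Suppose that in these coordinates all entries of every $M_z$ are at most $\sqrt d$ in absolute value. Write $\|f\|_*=\max_i|x_i(f)|$. We claim that for all $\pi$ and $t\le H$,
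$$\sum_{|w|=t}\pi(w)\|M_wf\|_*\le3^{-d}\Lambda\|f\|_*.\tag{4}$$

Reorder the basis so that $\omega_i$ is nondecreasing. Let $\rho_j(f)$ be $\omega_j$ times the $N$-distance from $f$ to $\operatorname{span}(e_1,\dots,e_{j-1})$. This is a seminorm. Comparing $N$ with $\|\cdot\|_2$, and using $\omega_i\ge\omega_j$ for $i\ge j$, gives
$$|x_j(f)|\le\rho_j(f)\le d\|f\|_*.$$

Let $f'$ be a point of that span nearest to $f$. For $i\ge j$ we have $x_i(f')=0$. For $i<j$,
$$|x_i(f')|\le|x_i(f)|+\omega_iN(f-f')\le2\rho_i(f),$$
because the distance to a larger span is smaller. The bound on the entries therefore gives $\rho_j(M_zf')\le2d^{3/2}\sum_{i<j}\rho_i(f)$. By (3), $\sum_y\rho_j(M_{(a,y)}(f-f'))\le\rho_j(f)$. With $\lambda=2Yd^{3/2}$, we obtain
$$\sum_y\rho_j(M_{(a,y)}f)\le\rho_j(f)+\lambda\sum_{i<j}\rho_i(f).$$

Let $G_j=\max_{t\le H}\sum_{|w|=t}\pi(w)\rho_j(M_wf)$. Iterating the last inequality gives $G_j\le d\|f\|_*+\lambda H\sum_{i<j}G_i$. Hence $G_j\le d(1+\lambda H)^{j-1}\|f\|_*$. The left side of (4) is at most $\sum_jG_j\le d(1+\lambda H)^d\|f\|_*$, which proves the claim.

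*Step 2: a staircase basis.* Let $(B_z)$ be Euclidean contractions of $\mathcal V$. Let $\varphi_1$ be a vector whose images under products of the $B_z$, including the empty product, span $\mathcal V$. Given $\varphi_1,\dots,\varphi_j$, project all $B_z\varphi_i$ with $i\le j$ onto the orthogonal complement of their span. Let $\varphi_{j+1}$ be the longest projection. It is nonzero until the span is all of $\mathcal V$, so we obtain an orthogonal basis.

The lengths $\|\varphi_j\|_2$ do not increase. Indeed, old candidates only become shorter, and new candidates have length at most $\|\varphi_j\|_2$.

The coefficient of $\varphi_i$ in $B_z\varphi_j$ is at most $1$ in absolute value. For $i>j$, this holds because $B_z\varphi_j$ was a candidate when $\varphi_i$ was chosen. For $i\le j$, it holds because $\|B_z\varphi_j\|_2\le\|\varphi_i\|_2$.

Thus $\varphi_{j+1}=B_z\varphi_i-\sum_{l\le j}t_l\varphi_l$ with $|t_l|\le1$. By induction, $\varphi_j$ is a combination of images of $\varphi_1$ under products of fewer than $j$ operators, with total absolute weight at most $3^{j-1}$.

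*Step 3: conclusion.* For (b), take $B_z=M_z/\sqrt d$ and $\varphi_1=g$. Coordinates in the basis $(\varphi_i)$ satisfy the hypothesis of Step 1, and $\|g\|_*=1$. Expanding each $\varphi_i$ as in Step 2 gives $\gamma(w)$ with $\mu(w)\le3^d\|g_w\|_*$. Now apply (4).

For (a), take $B_z=M_z^{\top}/\sqrt d$, and let $\varphi_1$ represent the functional $f\mapsto f(\emptyset)$. Its images represent the functionals $f\mapsto d^{-|w|/2}f(w)$, so they span $\mathcal V$. The coordinates $x_i(f)=\langle\varphi_i,f\rangle$ satisfy the hypothesis of Step 1, and $\|f\|_*\le3^d\max_{v\in U}|f(v)|$. Since $f(w)=x_1(M_wf)$, inequality (4) finishes the proof. ∎

## B Proof of Theorem 1

For $c\in\mathbb R^k$, write $Jc=\sum_ic_ig_{u_i}\in\mathcal V$. Put $\eta'=7d|U|\Lambda\eta$. We first show that good coefficients exist.

**Lemma 2.** The vectors $c^*(w)=\sum_u\gamma_u(w)\kappa(u)$ satisfy $c^*(\emptyset)=\kappa(\emptyset)$ and, for $t\le H$,
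$$\|c^*(w)\|_1\le2d\,\mu(w),\qquad N_t(g_w-Jc^*(w))\le\eta'\mu(w).$$

*Proof.* Exchanging $u_i$ for $u$ multiplies the volume by at least $|\kappa_i(u)|$, so $|\kappa_i(u)|\le2$.

We next show that empirical row $u$ lies within Euclidean distance $2(d+1)\sqrt{|U|}\,\eta$ of the chosen span. If $k$ is the empirical rank, the distance is zero. Otherwise $k=d$, and the true rows of $u,u_1,\dots,u_d$ are linearly dependent. Scale a dependency so that its largest coefficient in absolute value is $1$. The corresponding empirical row lies within $(d+1)\sqrt{|U|}\,\eta$ of the span of the other $d$. Those $d$ rows have at most twice the volume of the chosen rows. Computing the $(d+1)$-dimensional volume in both ways gives the bound.

Replacing empirical rows by true rows adds at most $(1+2d)\eta$ to each entry. Hence $|(g_u-J\kappa(u))(v)|\le7d|U|\eta$ for $v\in U$. Apply Lemma 1(a), and sum with the weights $\gamma_u(w)$. ∎

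A *tracker* is a map $w\mapsto c(w)\in\mathbb R^k$, for $|w|\le H$, with $c(\emptyset)=\kappa(\emptyset)$. Its cost-to-go is zero at length $H$, and otherwise
$$C(w)=\max_a\sum_y\Big[\Delta_{(a,y)}\big(c(w),c(w(a,y))\big)+C(w(a,y))\Big].$$
In particular, $C(\emptyset)=\max_\pi\sum_{|w|<H}\sum_z\pi(wz)\Delta_z(c(w),c(wz))$.

Let $D_z(c,c')=\max_{v\in U}|(Jc'-M_zJc)(v)|$. The accuracy of the table gives
$$D_z(c,c')\le\Delta_z(c,c')\le D_z(c,c')+2\eta(\|c\|_1+\|c'\|_1).\tag{5}$$

**Lemma 3 (Cheap trackers are accurate).** For any tracker and $1\le t\le H$, the function $\tilde g(w)=\sum_ic_i(w)\hat g(u_i)$ satisfies
$$N_t(\tilde g-g)\le\eta'+(\Lambda+1)C(\emptyset).$$

*Proof.* For $w=z_1\cdots z_t$, we have the telescoping identity
$$(Jc(w))(\emptyset)-g(w)=(Jc(\emptyset)-g)(w)+\sum_{h=1}^t\big(Jc(w_{\le h})-M_{z_h}Jc(w_{<h})\big)(w_{>h}).$$
Take absolute values, multiply by $\pi(w)$ and sum over $w$. The first term contributes at most $\eta'$, by Lemma 2.

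For a fixed prefix $w_{\le h}$, the function in the $h$th summand belongs to $\mathcal V$. By Lemma 1(a) and (5), its weighted sum over suffixes is at most $\Lambda\Delta_{z_h}(c(w_{<h}),c(w_{\le h}))$. These terms contribute at most $\Lambda C(\emptyset)$ in total.

Finally, $|\tilde g(w)-(Jc(w))(\emptyset)|\le\eta\|c(w)\|_1$, which contributes at most $C(\emptyset)$. ∎

**Lemma 4 (The computed tracker is cheap).** The tracker of Algorithm 1 has $C(\emptyset)\le11HY\Lambda\eta'$.

*Proof.* Let $C^*$ be the cost-to-go of $c^*$. For $v\in U$, both $(Jc^*(wz))(v)$ and $(Jc^*(w))(zv)$ approximate $g(wzv)$. Lemma 2 and (5) give
$$\Delta_z(c^*(w),c^*(wz))\le2\eta'\big(\mu(w)+\mu(wz)\big).$$
By Lemma 1(b), $C^*(\emptyset)\le2H(Y+1)\Lambda\eta'\le4HY\Lambda\eta'$.

Use backward induction on $h=|w|$. From $\overline W_h\le W_h$ and the choice of minimizers, we get $C(w)\le W_h(c(w))$. From $W_h\le(1+1/H)\overline W_h$, using $c^*(wz)$ as a candidate in each minimum, we get
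$$W_h(c^*(w))\le(1+1/H)^{H-h}C^*(w).$$
The two trackers agree at $\emptyset$, so $C(\emptyset)\le e\,C^*(\emptyset)$. ∎

**Lemma 5 (Compression).** Each $W_h$, for $h<H$, can be computed in time $(ZH)^{O(d)}\operatorname{polylog}(1/\eta)$. Its unit ball is $\operatorname{conv}(\pm Q_h)$, where $|Q_h|\le(32dH+1)^d$ and every coordinate has $O(\log(ZH/\eta))$ bits.

*Proof.* We argue by backward induction. The function $\overline W_h$ is convex, even and positively homogeneous. It satisfies
$$\eta\|c\|_1\le\overline W_h(c)\le2Y\|c\|_1,$$
where the upper bound comes from taking $c'=0$. So it is a norm. Let $K$ be its unit ball. By introducing a vector $c'$ for each letter, we can write $K$ as the projection of a rational polyhedron of size $(ZH)^{O(d)}\log(2/\eta)$. Linear programming therefore evaluates $\overline W_h$ and optimizes over $K$ in the stated time.

Compute a barycentric spanner $p_1,\dots,p_k$ of $K$, and put $\zeta=1/(8H)$. Form all points $\sum_it_ip_i$ with $t_i\in(\zeta/k)\mathbb Z\cap[-2,2]$. Round their coordinates to multiples of $\zeta/(2Yk)$. Let $Q$ consist of the rounded points of norm at most $1+2\zeta$.

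Every point of $K$ is within $\overline W_h$-distance $2\zeta$ of $Q$, so $K\subset Q+2\zeta K$. Comparing support functions gives $(1-2\zeta)K\subset\operatorname{conv}Q$. The set $Q_h=Q/(1+2\zeta)$ therefore works, since $(1+2\zeta)/(1-2\zeta)\le1+1/H$. Its points lie on a fixed grid and have coordinates at most $1/\eta$ in absolute value. Their bit length thus does not grow from one depth to the next. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give $N_t(\tilde g-g)\le23HY\Lambda^2\eta'$ for $1\le t\le H$.

For nonnegative vectors $p$ and $p'$, rescaling $p'$ to have the same mass as $p$ leaves it within $2\|p-p'\|_1$ of $p$. This remains true if $p'=0$ and we use a uniform vector instead. Taking positive parts does not increase the distance to $p$. Therefore, for every $w$ and $a$,
$$g(w)\sum_y|\bar g(y\mid w,a)-g(y\mid w,a)|\le2\sum_y|(\tilde g-g)(w(a,y))|.$$
Replace the true conditional probabilities by those of $\bar g$ one round at a time, starting from the last. This gives
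$$N_H(\bar g-g)\le2\sum_{t=1}^HN_t(\tilde g-g)\le322\,dH^2Y|U|\Lambda^3\eta.$$

For the running time, a nonzero squared volume in Step 1 lies between $\eta^{2d}$ and $|U|^d$. So there are $O(d\log(2|U|/\eta))$ exchanges. Lemma 5 covers Step 2. A query solves at most $H+Y$ linear programs, in which the previous coefficient vector enters only the right-hand side. If we take basic optimal solutions, Cramer's rule shows that bit lengths grow only additively along the word. ∎

## C Proofs of Proposition 1 and Theorems 2 and 3

*Proof of Proposition 1.* Fix $|w|<2d-1$. Let $n(w,a)$ count the episodes that begin with $w$ followed by action $a$, and define $n(w,a,y)$ similarly. Each episode contributes to $n(w,a)$ with conditional probability at least $c_0^{2d}g(w)$.

Put $\lambda=\sqrt{2n\log(8Z^{2d}/\delta)}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ we have, for all $w,a,y$,
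$$n(w,a)\ge nc_0^{2d}g(w)-\lambda,\qquad|n(w,a,y)-g(y\mid w,a)\,n(w,a)|\le\lambda.$$
Hence $nc_0^{2d}g(w)\,|\hat g(y\mid w,a)-g(y\mid w,a)|\le2\lambda$. Telescoping a product of fewer than $2d$ conditional probabilities proves the bound. ∎

*Proof of Theorem 2.* In this proof, $\Lambda$ and $\eta'$ refer to horizon $2H$.

*Estimating signatures.* To estimate $\alpha_\psi(g_{u_i})$, impose the actions of $u_i$ and then run $\psi$. Score zero unless the initial letters equal $u_i$ and the next letter is covered by $\psi$. Otherwise score the total reward of $\psi$. Under $g$, this score is unbiased and lies in $[-H,H]$. Under $\bar g$, its bias is at most $HN_{2H}(\bar g-g)$.

Use enough fresh simulations that, with probability at least $1-\delta$, all sampling errors are at most $\xi_0=\varepsilon/(20dZH\Lambda)$. Every partial plan satisfies $|\alpha_\psi(f)|\le HN_H(f)$. Lemma 2 then gives, for every estimated plan and every word $w$,
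$$|\alpha_\psi(g_w)-\langle\hat{\mathbf s}(\psi),c^*(w)\rangle|\le\tau\mu(w),\tag{6}$$
where
$$\tau=H\eta'+2d\big(HN_{2H}(\bar g-g)+\xi_0\big)\le2d\xi_0+(ZH)^{O(d)}\eta.$$

*One pruning step.* If $\psi$ and $\psi'$ share a cell, then $\hat{\mathbf s}(\psi)-\hat{\mathbf s}(\psi')=\sum_it_i\hat{\mathbf s}(\psi_i)$, where the $\psi_i$ are the spanner plans and $|t_i|\le\xi$. Apply (6) to all these plans, and use $|\alpha_{\psi_i}(g_w)|\le Hg(w)$ and $\xi d\le1$. This gives
$$|\alpha_\psi(g_w)-\alpha_{\psi'}(g_w)|\le E(w):=\xi dH\,g(w)+3\tau\mu(w).$$

*Total loss.* For $|w|=h-1$, let $\ell_h(w)$ be the maximum of $\alpha_\psi(g_w)$ over all plans from round $h$, minus its maximum over $\Gamma_h$. Let $b^*$ be an optimal bid at $w$. Formula (2) is additive over letters, and each bid undergoes $Z$ pruning steps. Therefore
$$\ell_h(w)\le ZE(w)+\sum_{z=(a,y)}q_h(a\mid b^*)\,\ell_{h+1}(wz).$$
Unroll this along an optimal policy and apply Lemma 1(b). We obtain $\ell_1(\emptyset)\le ZH(\xi dH+3\tau\Lambda)$. By (6), the final selection loses at most $2\tau$ more. The total loss is at most
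$$\varepsilon/4+5ZH\Lambda\tau\le\varepsilon+(ZH)^{O(d)}\eta.$$

*Running time.* A pruned set has at most $(4/\xi+1)^d$ members, so at most $HZ|\mathcal B|^2(4/\xi+1)^{2d}$ candidates are formed. Each is stored through pointers to $\Gamma_{h+1}$. By Hoeffding's inequality, each needs $O(dH^2\xi_0^{-2})$ simulations, up to the logarithmic factor from the union bound. Theorem 1 bounds the cost of a simulation. This proves (a).

For (b), apply Proposition 1 with $c_0=1/A$ to obtain a table with $\eta=\varepsilon(ZH)^{-O(S)}$. Then use Theorem 1, and part (a) with $\varepsilon/2$. ∎

*Proof of Theorem 3.* Suppose $\max_h\|\hat F_h-F_h\|_\infty\le\zeta$. The expected payments differ by at most $2\zeta$. For any policy, the two action sequences can be coupled to agree with probability at least $1-H\zeta$. Hence its two values differ by at most $4H^2\zeta$. After $n$ episodes, the DKW inequality gives $\zeta\le\sqrt{\log(2H/\delta')/(2n)}$ with probability at least $1-\delta'$.

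By Proposition 1 and Theorem 2(a), with probability at least $1-3\delta'$ the policy computed after $n$ episodes loses at most
$$n^{-1/2}+(ZH)^{O(d)}\eta_n+8H^2\zeta\le(YH/c_0)^{O(d)}\sqrt{\log(1/\delta')/n}$$
per episode. Under Assumption 2, every episode satisfies the hypothesis of Proposition 1. Taking $\delta'=\delta/(3T)$ and summing over $n=1,2,4,\dots$ proves (a). For (b), take $\delta'=\delta/3$ and $n=\lceil T^{2/3}\rceil$, and add the exploration cost $2Hn$. ∎

## D Proof of Theorem 4

Write $S=2m+3$, so that $m\ge2$ and $(S-5)/2=m-1$. For a large LPN dimension $n$, put
$$H=n^{\beta+2m+1},\qquad p=100m/H,\qquad L_0=n(n+1).$$

**The HMM.** The observations are the symbols $0,1,\dots,n$ and two labels, so $Y=n+3$. The states are the pairs $(j,b)\in\{0,\dots,m\}\times\mathbb F_2$ and one final state. The chain starts at $(0,0)$. Set $\sigma_0=0$.

- In state $(j,b)$ with $j<m$, it emits a uniform symbol $i$ and adds $\sigma_i$ to $b$. Independently, it increases $j$ by one with probability $p$.
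- In state $(m,b)$, it emits the label $b$, flipped with probability $1/4$, and enters the final state.
- In the final state, it emits the symbol $0$ forever.

The number $L$ of symbols before the label is a sum of $m$ geometric variables, and its law does not depend on $\sigma$. Markov's inequality and a union bound over the times at which $j$ increases give
$$\Pr[L\ge H]\le\tfrac1{100},\qquad\Pr[L<L_0]\le(L_0p)^m=O(n^{2m}H^{-m}).$$

**Simulating a trajectory from an LPN sample.** The *parity vector* of a string lists the counts of $1,\dots,n$ modulo $2$. For $L$ uniform symbols, its Fourier coefficient at a set of size $s$ is $(1-2s/(n+1))^L$. By Parseval's identity, for $L\ge L_0$ it is within total variation distance $2^{n/2}e^{-2n}\le2^{-n}$ of uniform.

Given a sample $(x,b)$, draw $L$. If $L\ge H$ or $L<L_0$, output $H$ uniform symbols. Otherwise output a uniform string of length $L$ with parity vector $x$, then the label $b$, then zeros.

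This string can be sampled in polynomial time, one symbol at a time. Indeed, the number $T_j(s)$ of strings of length $j$ with a given parity vector of weight $s$ satisfies
$$T_{j+1}(s)=T_j(s)+sT_j(s-1)+(n-s)T_j(s+1).$$

On LPN samples, each simulated trajectory is within total variation distance $O(n^{2m}H^{-m})+2^{-n}$ of a true one. We use at most $Y^\beta H^{m-1}+n=O(n^\beta H^{m-1})$ trajectories. Their joint law is therefore within $o(1)$ of the true joint law.

**The distinguisher.** Suppose that the learner exists. Run it on simulated trajectories, enforcing its polynomial time bounds, and obtain $\bar g$. For a word $w$ that contains a label, let $w'$ be the same word with the label flipped. Say that $w$ *passes* if it contains a label and $\bar g(w)>\bar g(w')$. Simulate $n$ fresh trajectories, and accept if at least $0.6n$ pass.

On uniform samples, a fresh label is a fair coin independent of everything else. Each trajectory passes with probability at most $1/2$, so we accept with probability $o(1)$.

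On LPN samples, $N_H(\bar g-g)\le1/20$ with probability at least $2/3-o(1)$. Words with an unflipped label have total mass at least $0.99\cdot\frac34$, and each satisfies $g(w)=3g(w')$. If such a word does not pass, the pair $\{w,w'\}$ contributes at least $\frac23g(w)$ to $N_H(\bar g-g)$. A true trajectory thus passes with probability at least
$$0.99\cdot\tfrac34-\tfrac32\cdot\tfrac1{20}>0.66.$$
We therefore accept with probability at least $2/3-o(1)$. Since $S$ and $\beta$ are fixed, the distinguisher runs in time polynomial in $n$. This contradicts LPN. ∎

## E Auxiliary Technical Lemmas

Besides polynomial-time linear programming, we used the following standard results.

**John's theorem.** For every norm $N$ on a real space of dimension at most $d$, there is a Euclidean norm with $\|f\|_2\le N(f)\le\sqrt d\|f\|_2$.

**Barycentric spanners (Awerbuch and Kleinberg, 2008).** Let $K$ be a compact set that spans $\mathbb R^k$. Using polynomially many linear optimizations over $K$, one can find $p_1,\dots,p_k\in K$ such that every point of $K$ equals $\sum_it_ip_i$ with all $|t_i|\le2$. For a finite set, we apply this inside its span.

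**Azuma–Hoeffding inequality.** A sum of $n$ martingale differences, each at most $1$ in absolute value, exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/(2n)}$.

**DKW inequality.** The empirical distribution function of $n$ independent samples satisfies $\Pr[\|\hat F-F\|_\infty>\zeta]\le2e^{-2n\zeta^2}$.
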